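\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
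\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Wavelet-projected gradient descent]{Wavelet-projected gradient descent for estimating piecewise-polynomial parameters on minor-free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a parameter $\bt^*\in\R^p$ whose order-$k$ differences over a weighted graph $G$ have at most $s^*$ non-zero entries. For $k=1$, it can be estimated efficiently at a nearly parametric rate by passing to a spanning tree of $G$. For $k\ge2$, passing to a tree destroys the sparsity. We give a polynomial-time estimator from $n$ observations whose squared error is $s^*/n$ times a polylogarithmic factor, for every fixed $k$ and every graph that excludes a fixed minor. This includes all planar graphs. Nothing is assumed about the degrees or the spacing of the knots, and the edge weights and signal-to-noise ratio enter only through logarithms. The estimator uses a random orthonormal basis in which the Green's functions of $G$ are polylogarithmically sparse to high accuracy. We show that general graphs have no such basis. The construction rests on a screening property of attractive Gaussian fields on minor-free graphs, which also gives fast rates for sparse regression when such a field is the design.
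\end{abstract}

\maketitle

\section{Introduction}

Many signals on graphs vary smoothly away from a few unknown locations. Voltages in a power network are harmonic except at the sources and loads, as are equilibrium temperatures on a mesh. Trend filtering on graphs \cite{WSST} models such signals as piecewise polynomials, meaning that a higher-order graph difference of the signal is sparse.

Let $G=(V,E)$ be a known connected graph with $p\ge3$ vertices and positive edge weights $w_{ij}$. Write $\nabla_G\bt=(\theta_i-\theta_j:ij\in E)$, and let $\bD=\nabla_G^\top\operatorname{diag}(w)\nabla_G$ be the Laplacian. The difference operators of even and odd order are
\[
\nabla_G^{(2m)}=\bD^m,\qquad \nabla_G^{(2m+1)}=\nabla_G\bD^m .
\]
(Our order $k$ is called $k-1$ in \cite{WSST}.) We observe data $Z_1^n$ and have a differentiable loss $\cL(\bt;Z_1^n)$, whose population minimizer $\bt^*$ satisfies
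\[
\|\nabla_G^{(k)}\bt^*\|_0\le s^*.
\]
In regression models, a search over all supports attains squared error of order $(s^*\log p)/n$. The question is how close one can come to this in polynomial time.

Xu, Fan, and Negahban \cite{XFN} answered it for $k=1$, obtaining the rate $\frac{s^*}{n}\log(1+\frac{p}{s^*})$ on every graph. Their method uses the fact that a sparse gradient stays sparse when edges are deleted, so that $G$ may be replaced by a tree. This fails already for $k=2$: a function that is harmonic on $G$ need not be harmonic at any vertex of a spanning tree. The parameter is then a sparse combination of Green's functions of $G$. These may be nearly collinear, and they depend on all of the edge weights.

We treat every order $k$ on graphs with an excluded minor. Let $D\ge1$ be such that
\begin{equation}\label{eq:D}
\text{every simple graph $H$ that is a minor of $G$ has }|E(H)|\le D\,|V(H)|.
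\end{equation}
One may take $D=3$ for planar graphs, and $D=O(h\sqrt{\log h})$ for graphs with no $K_h$ minor \cite{Kos,Tho}. Let $\lambda_G$ be the smallest positive eigenvalue of $\bD$, and let $\kappa=\|\bD\|_{\rm op}/\lambda_G$. Then $\kappa\le p^3\max w/\min w$. In a linear model with a well-conditioned subgaussian design, unit noise, and $\|\bt^*\|_2\le B$ for some $B\ge1$, our main result gives in polynomial time
\begin{equation}\label{eq:guarantee}
\|\widehat\bt-\bt^*\|_2^2\le C\,k^4D^2\cdot\frac{s^*}{n}\cdot\log^3(kp\kappa nB)\log^{12}p
\end{equation}
with high probability. The required sample size exceeds $s^*$ by the same factor. For fixed $k$ and $D$, this error is optimal up to the logarithms. We are not aware of an earlier polynomial-time bound of the form $\frac{s^*}{n}p^{o(1)}$ for any $k\ge2$, even for the class of unweighted planar graphs.

The estimator performs hard-thresholded gradient descent in a wavelet basis built from $G$. Most of the work lies in showing that a suitable basis exists (Theorem \ref{thm:basis}). The key step is Lemma \ref{lem:hub}. It says that when many pairs of vertices of a minor-free graph are correlated, a single vertex carries a substantial share of the total correlation. By conditioning on such vertices greedily, we remove almost all long-range dependence. The result is a multiscale structure like that of a lattice, obtained without any embedding of the graph.

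\subsection{Related literature}\hfill

{\bf Convex approaches: } The estimator of \cite{WSST} penalizes $\|\nabla_G^{(k)}\bt\|_1$. For $k\ge2$, its theory beyond the line mainly concerns parameters for which this $\ell_1$ norm is bounded \cite{WSST,SWST}. On the line, nearly parametric rates under exact sparsity are proved in \cite{GLCS,OvdG}, with conditions on the distances between knots.

{\bf Synthesis approach: } Haar wavelets on a spanning tree represent piecewise-constant signals sparsely on any graph \cite{SKS}. Diffusion wavelets \cite{CM} are a general construction aimed at smoother signals. For elliptic operators on Euclidean domains, the compressibility of Green's functions is classical \cite{BCR,BH}, and high contrast is studied in \cite{Beb}. The closest precedent for our structural result is the work of Sch\"afer, Sullivan, and Owhadi \cite{SSO}. They use the screening effect of spatial statistics \cite{Stein} to prove that Cholesky factors are approximately sparse in a coarse-to-fine order. These compression results rely on an ambient geometry, with controlled volume growth and Poincar\'e inequalities. A weighted minor-free graph need not have either.

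{\bf Our contributions: } For $k=1$, the non-convex methods of \cite{FG,XFN} apply to all graphs and are sharper than (\ref{eq:guarantee}). Our results concern all higher orders. We also address the question raised at the end of \cite{XFN}, about which correlated designs admit efficient sparse regression. Kelner, Koehler, Meka, and Rohatgi \cite{KKMR} handle Gaussian designs whose dependency graph has small treewidth, at a cost nearly linear in the treewidth. A planar graph can have treewidth of order $\sqrt p$. For known designs with non-negative partial correlations, we replace the treewidth by $D^2$ times logarithms.

Our proofs use the theorem of Schild, Rao, and Srivastava \cite{SRS} on localization of electrical flows. They also adapt the idea of \cite{BLR,KLPT} that flows in a minor-free graph must cross often. Other borrowed devices are credited where they appear. Throughout, $C,c,C_0,C_1$ denote positive universal constants unless stated otherwise.

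\section{Wavelet-projected gradient descent algorithm}

The algorithm has three stages:
\begin{enumerate}
\item Sort the vertices into $O(\log p)$ levels, so that conditioning on the higher levels leaves each vertex correlated with few others of its own level.
\item Use these levels to draw a random tree of vertex sets, and build an orthonormal basis on this tree.
\item Run gradient descent, projecting each step onto the vectors that are sparse in this basis.
\end{enumerate}
The first two stages use neither the data nor the value of $D$.

\subsection{Level construction}\label{sec:levels}

A \emph{Stieltjes matrix on $G$} is a symmetric positive definite matrix $\M\in\R^{V\times V}$ whose off-diagonal entries are non-positive and vanish outside $E$. For $U\subseteq V$, let $\Gamma_U$ be the inverse of the submatrix of $\M$ on $V\setminus U$, extended by zeros. Set $\Gamma=\Gamma_\emptyset$. Thus $\Gamma_U$ is the covariance of $N(0,\M^{-1})$ conditional on the coordinates in $U$.

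Fix a threshold $\Lambda\ge1$ and a set $W\subseteq V$. Let $H_U$ be the graph on $W$ that joins $a\ne b$ when $\Gamma_U(a,b)\ge e^{-\Lambda}$, and put
\[
\cE(U)=\sum_{ab\in E(H_U)}\big(1+\Lambda+\log\Gamma_U(a,b)\big).
\]
Starting from $U=\emptyset$, compute a set $\operatorname{Screen}(W)$ as follows.
\begin{enumerate}
\item Repeat $\lfloor|W|/4\rfloor$ times: add to $U$ a vertex $z\in V$ that minimizes $\cE(U\cup\{z\})$.
\item Add to $U$ the $\lfloor|W|/4\rfloor$ vertices of largest degree in $H_U$, and return $U$.
\end{enumerate}
The vertices chosen in the first step may lie outside $W$.

Let $W_0=V$ and $W_{j+1}=\operatorname{Screen}(W_j)$. The sizes at least halve, so $W_J=\emptyset$ for $J=\lfloor\log_2p\rfloor+1$. The \emph{level} of $v$ is the largest $j$ with $v\in W_j$. Let $V_j$ be the set of vertices of level $j$, and write $\Gamma_j$ for $\Gamma_U$ with $U=\bigcup_{j'>j}V_{j'}$. Define
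\[
d_j(u,v)=-\log\Gamma_j(u,v)\quad(u\ne v),\qquad d_j(u,u)=0.
\]
This is a version of the Green metric \cite{BB}, and it may be infinite. Finally, order $V$ by decreasing level, breaking ties arbitrarily. Write $\prec\! z$ for the set of vertices that precede $z$.

\begin{lemma}\label{lem:screen}
Let $\M$ be a Stieltjes matrix on $G$ with $\Gamma(v,v)\le1$ for all $v$. Then each $d_j$ is non-negative and satisfies the triangle inequality, and $d_{j+1}\le d_j$. For every $j$ and every $z\in V_j$,
\[
\big|\{z'\in V_j:d_j(z,z')\le\Lambda\}\big|\le N(\Lambda):=C_0D^2\Lambda^3\log^2p .
\]
\end{lemma}

\subsection{Tree and basis construction}

Given the order $k\ge1$ and an accuracy $\eps\in(0,1/2]$, set
\[
m=\lceil k/2\rceil,\qquad \mu=\frac{\eps\lambda_G}{2m^2},\qquad
\Lambda_0=\log\Big[\frac{2mp^2}{\eps}\Big(\frac{2m^2\kappa}{\eps}\Big)^m\Big],\qquad
\rho=2\Lambda_0J\log(2pJ).
\]
Let $\M_i=i\I+\bD/\mu$ for $1\le i\le m$, with corresponding matrices $\Gamma^{(i)}_U$. Construct the levels for $\M=\M_1$ with $\Lambda=2(\rho+\Lambda_0)$. For $z\in V_j$, define the local functions
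\[
f_{i,z}(u)=\Gamma^{(i)}_{\prec z}(u,z)\cdot\1\{d_j(u,z)\le\Lambda_0\}.
\]

\begin{enumerate}
\item Draw independent exponential variables $\xi_{j,x}$ of mean $2\Lambda_0J$, for $0\le j<J$ and $x\in V$. Redraw the whole collection until none exceeds $\rho$. The \emph{$j$-label} of $u$ is the vertex $x$ that maximizes $\xi_{j,x}-d_j(u,x)$.
\item A \emph{$j$-cell} is a maximal set of vertices that share their $j'$-label for every $j'\ge j$. List $V$ lexicographically by labels, starting from level $J-1$, so that every cell is an interval of the list. Halve the list recursively to obtain a binary tree $T$ of intervals, with singletons as leaves.
\item For $I\in T$, let $\cK_I$ be the span of $\1_I$ and of all $\1_If_{i,z}$ such that $z\in V_j$ and $I$ lies inside a $j$-cell. If $I$ has children $I',I''$, then $\cK_I\subseteq\cK_{I'}\oplus\cK_{I''}$. Let $\cW_I$ be the orthogonal complement of $\cK_I$ in this sum.
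\end{enumerate}
The space $\R^p$ is the orthogonal sum of $\cK_V$ and the spaces $\cW_I$. Let $\bPsi$ be an orthogonal matrix whose columns consist of bases of these spaces. The labels are the exponential-shift clustering of \cite{MPX}, and the orthogonalization follows \cite{ABCR}.

\begin{theorem}\label{thm:basis}
Suppose (\ref{eq:D}) holds, and set
\begin{equation}\label{eq:K}
K=C_1k^4D^2\log^3(kp\kappa/\eps)\log^{11}p .
\end{equation}
For every $s\ge1$ and every $\bt$ with $\|\nabla_G^{(k)}\bt\|_0\le s$, there is a vector $\tilde\bt$, depending on the random draw, such that
\[
\|\tilde\bt-\bt\|_2\le\eps\|\bt\|_2\quad\text{always},\qquad\text{and}\qquad \E\|\bPsi^\top\tilde\bt\|_0\le Ks .
\]
\end{theorem}

A power of $D$ is unavoidable here, whatever basis is used.

\begin{proposition}\label{prop:lower}
For each power of two $d$, there is a connected weighted graph with $D=4d$, $p\le Cd^4$, and $\kappa\le Cd^{14}$ that has the following property. There are vectors $\bt^1,\dots,\bt^{2d}$ with $\|\bD\bt^j\|_0\le2$ such that, for every orthogonal matrix $\bPsi$ and all $\tilde\bt^j$ with $\|\tilde\bt^j-\bt^j\|_2\le\|\bt^j\|_2/(16\sqrt d)$,
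\[
\frac1{2d}\sum_{j=1}^{2d}\|\bPsi^\top\tilde\bt^j\|_0\ge\frac{\sqrt D}{4}\ge cp^{1/8}.
\]
\end{proposition}

\subsection{Projected gradient steps}

Let $\mathcal H_S$ keep the $S$ entries of a vector that are largest in magnitude, or all entries if $S\ge p$. From $\bt_0=0$, compute
\begin{equation}\label{eq:pgd}
\bt_t=\bPsi\,\mathcal H_S\Big(\bPsi^\top\big(\bt_{t-1}-\eta\nabla\cL(\bt_{t-1};Z_1^n)\big)\Big),\qquad t=1,\dots,\tau .
\end{equation}
Run this with $R$ independently drawn bases. For each of the $R$ final iterates, find the smallest radius around it that contains more than half of them. Return as $\widehat\bt$ an iterate for which this radius is least. This is the usual median device for raising confidence \cite{HS}.

\subsection{Total complexity for the linear model}

We count exact real operations. The levels require at most $p$ greedy steps in total. Each step costs $O(p^3)$ by the rank-one formula (\ref{eq:rankone}). The local functions, and each basis, cost $O(kp^3)$. One iteration of (\ref{eq:pgd}) costs $O(np+p^2)$. The expected total is $O(p^4+Rkp^3+R\tau(np+p^2)+R^2p)$. For a well-conditioned design, Corollary \ref{cor:linear} takes $R$ and $\tau$ to be logarithmic.

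\section{Main theorem}

We use restricted curvature and gradient conditions of the same type as in \cite{XFN}. Given $\bPsi$ and $S$, call a subspace \emph{admissible} if it is spanned by $\bt^*$ and at most $3S$ columns of $\bPsi$. We omit $Z_1^n$ from the notation.

\begin{definition}[RSC and RSS]
The loss has restricted strong convexity and smoothness constants $0<\alpha\le L$ if, whenever $\bt,\bt'$ lie in a common admissible subspace,
\[
\frac\alpha2\|\bt'-\bt\|_2^2\le\cL(\bt')-\cL(\bt)-\langle\nabla\cL(\bt),\bt'-\bt\rangle\le\frac L2\|\bt'-\bt\|_2^2 .
\]
\end{definition}

\begin{definition}[PGB]
The loss has projected gradient bound $\Phi$ if the orthogonal projection of $\nabla\cL(\bt^*)$ onto each admissible subspace has norm at most $\Phi$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose (\ref{eq:D}) holds and $\|\nabla_G^{(k)}\bt^*\|_0\le s^*$, where $s^*\ge1$. Let $K$ be as in (\ref{eq:K}). Take $\eta=1/L$ and an integer $S\ge16(L/\alpha)^2Ks^*$. With probability at least $1-e^{-R/8}$ over the bases, the following holds. If the loss satisfies RSC, RSS, and PGB with constants $\alpha,L,\Phi$ for each of the $R$ bases, then
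\[
\|\widehat\bt-\bt^*\|_2\le\frac{9\Phi}{\alpha}+\Big(3e^{-\alpha\tau/(2L)}+\frac{15L}{\alpha}\,\eps\Big)\|\bt^*\|_2 .
\]
\end{theorem}

Since $K$ depends on $\eps$ only through $\log(1/\eps)$, the second term can be made negligible at a logarithmic cost.

\subsection{Proof overview}

Theorem \ref{thm:main} follows from Theorem \ref{thm:basis} by the analysis of hard thresholding in \cite{JTK}. For Theorem \ref{thm:basis}, partial fractions reduce the problem to the columns of the matrices $\M_i^{-1}$. We split each column into one term per level. The term of level $j$ is negligible outside a $d_j$-ball, and this ball meets $O(1)$ of the $j$-cells in expectation. On each cell, Lemma \ref{lem:screen} confines the term to a low-dimensional space that does not depend on the column.

Lemma \ref{lem:screen} requires each greedy step to make enough progress. Conditioning on a vertex $z$ multiplies $\Gamma(a,b)$ by $1-\pi_{ab}(z)$, where
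\[
\pi_{ab}(z)=\frac{\Gamma(a,z)\Gamma(z,b)}{\Gamma(z,z)\Gamma(a,b)}
\]
is the probability that a random walk bridge from $a$ to $b$ visits $z$. The next lemma supplies a vertex that many bridges visit.

\begin{lemma}\label{lem:hub}
Let $\M$ be a Stieltjes matrix on a subgraph of $G$, and let $\Lambda,\omega\ge1$. Let $(a,b)$ be an exchangeable random pair of vertices with marginal law $\nu$. Suppose that $\P[a=x,b=y]\le\omega\,\nu(x)\nu(y)$ for all $x,y$, and that almost surely
\[
\Gamma(a,b)\ge e^{-\Lambda}\sqrt{\Gamma(a,a)\Gamma(b,b)} .
\]
Then
\[
\pi^*:=\max_z\E\,\pi_{ab}(z)\ge\frac{c}{\omega D^2\Lambda^2\log^2p}.
\]
\end{lemma}

On the square lattice, this reflects the fact that a walk crossing a box hits a typical point with probability of order $1/\log p$. In general it is a quantitative form of recurrence, in the spirit of \cite{BS}. To prove it, we join $a$ to $b$ by a random flow line of the bridge's net current. On \emph{any} graph, we show that the lines can be chosen so that two independent ones meet with probability at most $C\Lambda^2\pi^*\log^2p$. Under (\ref{eq:D}), they must meet with probability at least $c/(\omega D^2)$, since otherwise a sample of them would form a dense minor.

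\section{Examples}

\subsection{Linear regression}

Let $y_i=\x_i^\top\bt^*+e_i$ and $\cL(\bt)=\frac1{2n}\|\y-\X\bt\|_2^2$. Assume that the $\x_i$ are i.i.d.\ and centered, that their covariance $\bS$ has eigenvalues in $[\lambda_p,\lambda_1]$ with $\lambda_p>0$, and that $\|\bS^{-1/2}\x_i\|_{\psi_2}\le b_0$. Assume that the $e_i$ are independent of each other and of the design, and are centered with $\|e_i\|_{\psi_2}\le\sigma$.

\begin{corollary}\label{cor:linear}
Suppose (\ref{eq:D}) holds, $\|\nabla_G^{(k)}\bt^*\|_0\le s^*$ with $s^*\ge1$, and $\|\bt^*\|_2\le B$. Set $\eta=2/(3\lambda_1)$, $R=\lceil16\log p\rceil$, and
\[
\eps=\min\Big\{\frac12,\frac{\sigma}{B\sqrt{\lambda_1n}}\Big\},\qquad
S=\Big\lceil144\frac{\lambda_1^2}{\lambda_p^2}Ks^*\Big\rceil,\qquad
\tau=\Big\lceil\frac{6\lambda_1}{\lambda_p}\log\frac1\eps\Big\rceil .
\]
There is a constant $C$ depending only on $b_0$ such that, if $n\ge CS\log p$, then with probability at least $1-1/p$,
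\[
\|\widehat\bt-\bt^*\|_2^2\le C\,\frac{\sigma^2\lambda_1^3}{\lambda_p^4}\cdot\frac{Ks^*\log p}{n}.
\]
\end{corollary}

\subsection{Direct measurements}

Let $\y\sim N(\bt^*,\sigma^2\I)$. Here one basis suffices, and the sparsity need be neither known nor exact. The following is a higher-order counterpart of the oracle inequality of \cite{FG}.

\begin{corollary}\label{cor:direct}
Suppose (\ref{eq:D}) holds. Obtain $\widehat\bt$ by soft-thresholding the coefficients $\bPsi^\top\y$ at $\sigma\sqrt{2\log p}$. Then for every $\bt^*\in\R^p$,
\[
\E\|\widehat\bt-\bt^*\|_2^2\le C\log p\cdot\inf_{\bt\in\R^p}\Big\{\|\bt-\bt^*\|_2^2+\sigma^2K\big(1+\|\nabla_G^{(k)}\bt\|_0\big)+\eps^2\|\bt\|_2^2\Big\}.
\]
\end{corollary}

For $1\le s^*\le p$, no estimator has worst-case risk below $\sigma^2s^*/(2D)$ over $\{\|\nabla_G^{(k)}\bt\|_0\le s^*\}$, because this class contains a subspace of dimension at least $s^*/(2D)$. For even $k$, fix the support of $\bD^{k/2}\bt$. For odd $k$, require $\bD^{(k-1)/2}\bt$ to be constant outside the $\lfloor s^*/(2D)\rfloor$ vertices of smallest degree.

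\subsection{Sparse regression with a correlated design}

Let $\bS$ be a correlation matrix whose inverse is a Stieltjes matrix on $G$. Equivalently, $N(0,\bS)$ is a Markov random field on $G$ with non-negative partial correlations. The next two bounds do not depend on the condition number of $\bS$.

\begin{proposition}\label{prop:chol}
Suppose (\ref{eq:D}) holds, and let $\eps\in(0,1/2]$. In an order computable in polynomial time, each row of the Cholesky factor $\F$ of $\bS=\F\F^\top$ has at most $K'=CD^2\log^3(1/\eps)\log^3p$ entries of magnitude $\ge\eps$.
\end{proposition}

\begin{corollary}\label{cor:design}
Let $y_i=\x_i^\top\bb^*+e_i$, where $\x_i\sim N(0,\bS)$ are independent, $\bS$ is known, and the $e_i$ are as above. Suppose (\ref{eq:D}) holds, $\|\bb^*\|_0\le s^*$ with $s^*\ge1$, and $\|\bb^*\|_1\le B$. Define $K'$ using $\eps=\min\{1/2,\sigma/(B\sqrt{np})\}$. If $n\ge CK's^*\log p$, then a polynomial-time estimator satisfies, with probability at least $1-1/p$,
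\[
(\widehat\bb-\bb^*)^\top\bS(\widehat\bb-\bb^*)\le C\sigma^2\,\frac{K's^*\log p}{n}.
\]
\end{corollary}

\section{Discussion}

Spanning trees make first-order sparsity tractable on every graph. At higher orders, the minors of the graph matter. Theorem \ref{thm:basis} and Proposition \ref{prop:lower} show that, for $k=2$, the number of basis coefficients needed per knot is in the worst case between $D^{1/2}$ and $D^2$, up to logarithms.

The logarithmic exponents in (\ref{eq:guarantee}) are large, and we make no claim about performance at moderate $p$. We do not know whether the exact rate $\frac{s^*}{n}\log(1+\frac{p}{s^*})$ is attainable in polynomial time for $k\ge2$ on planar graphs. We also leave open whether one deterministic basis can serve all signals, and whether the dependence on $\kappa$ and $B$ can be removed.

\begin{thebibliography}{99}
\bibitem{ABCR} B. Alpert, G. Beylkin, R. Coifman, and V. Rokhlin. Wavelet-like bases for the fast solution of second-kind integral equations. \emph{SIAM J. Sci. Comput.}, 1993.
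\bibitem{Beb} M. Bebendorf. Low-rank approximation of elliptic boundary value problems with high-contrast coefficients. arXiv:1410.3717.
\bibitem{BH} M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.}, 2003.
\bibitem{BS} I. Benjamini and O. Schramm. Recurrence of distributional limits of finite planar graphs. \emph{Electron. J. Probab.}, 2001.
\bibitem{BCR} G. Beylkin, R. Coifman, and V. Rokhlin. Fast wavelet transforms and numerical algorithms I. \emph{Comm. Pure Appl. Math.}, 1991.
\bibitem{BLR} P. Biswal, J. R. Lee, and S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. \emph{J. ACM}, 2010.
\bibitem{BB} S. Blach\`ere and S. Brofferio. Internal diffusion limited aggregation on discrete groups having exponential growth. \emph{Probab. Theory Related Fields}, 2007.
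\bibitem{CM} R. Coifman and M. Maggioni. Diffusion wavelets. \emph{Appl. Comput. Harmon. Anal.}, 2006.
\bibitem{DJ} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 1994.
\bibitem{FG} Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{Ann. Statist.}, 2018.
\bibitem{GLCS} A. Guntuboyina, D. Lieu, S. Chatterjee, and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Ann. Statist.}, 2020.
\bibitem{HS} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{JTK} P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}, 2014.
\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. \emph{FOCS}, 2021. arXiv:2106.09207.
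\bibitem{KLPT} J. Kelner, J. R. Lee, G. Price, and S.-H. Teng. Metric uniformization and spectral bounds for graphs. \emph{Geom. Funct. Anal.}, 2011.
\bibitem{KL} T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. \emph{SODA}, 2024.
\bibitem{Kos} A. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. \emph{Combinatorica}, 1984.
\bibitem{MPX} G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{OvdG} F. Ortelli and S. van de Geer. Prediction bounds for higher order total variation regularized least squares. \emph{Ann. Statist.}, 2021.
\bibitem{SWST} V. Sadhanala, Y.-X. Wang, J. Sharpnack, and R. J. Tibshirani. Higher-order total variation classes on grids: minimax theory and trend filtering methods. \emph{NeurIPS}, 2017.
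\bibitem{SSO} F. Sch\"afer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.}, 2021.
\bibitem{SRS} A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. \emph{SODA}, 2018. arXiv:1708.01632.
\bibitem{SKS} J. Sharpnack, A. Krishnamurthy, and A. Singh. Detecting activations over graphs using spanning tree wavelet bases. \emph{AISTATS}, 2013.
\bibitem{Stein} M. Stein. The screening effect in kriging. \emph{Ann. Statist.}, 2002.
\bibitem{Tho} A. Thomason. An extremal function for contractions of graphs. \emph{Math. Proc. Cambridge Philos. Soc.}, 1984.
\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\bibitem{WSST} Y.-X. Wang, J. Sharpnack, A. Smola, and R. J. Tibshirani. Trend filtering on graphs. \emph{J. Mach. Learn. Res.}, 2016.
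\bibitem{XFN} S. Xu, Z. Fan, and S. Negahban. Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. \emph{COLT}, 2020. arXiv:2006.01662.
\end{thebibliography}

\appendix

\section{Stieltjes matrices and bridges}

For a Stieltjes matrix $\M$, write $c_{xy}=-M_{xy}$ for $x\ne y$, and $c_{xx}=0$. Give a walk $(x_0,\dots,x_t)$ the weight $\prod_{i<t}c_{x_ix_{i+1}}\big/\prod_{i\le t}M_{x_ix_i}$. The Neumann series for $\M^{-1}$ converges, by positive definiteness and the Perron--Frobenius theorem. It shows that $\Gamma_U(a,b)$ is the total weight of the walks from $a$ to $b$ that avoid $U$. This has three standard consequences.

\begin{itemize}
\item[(F1)] The entries of $\Gamma_U$ are non-negative, and they do not increase when $U$ or the diagonal of $\M$ is enlarged. The same holds for the ratio $\Gamma_U(v,z)/\Gamma_U(z,z)$ with $z\notin U$, as is seen by cutting each walk at its first visit to $z$.
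\item[(F2)] For $z\notin U$,
\begin{equation}\label{eq:rankone}
\Gamma_{U\cup\{z\}}(u,v)=\Gamma_U(u,v)-\frac{\Gamma_U(u,z)\Gamma_U(z,v)}{\Gamma_U(z,z)}\ge0 .
\end{equation}
\item[(F3)] If $\M$ has non-negative row sums, then $c_{xy}/M_{xx}$ are the transition probabilities of a killed Markov chain. The ratio in (F1) is the probability of reaching $z$ before $U$ from $v$. The sum $\sum_{y\in U}\sum_x\Gamma_U(z,x)c_{xy}$ is the probability of reaching $U$ from $z\notin U$. Both are at most $1$.
\end{itemize}
The \emph{bridge} from $a$ to $b$ is a walk from $a$ to $b$ drawn with probability proportional to its weight. It avoids $U$ with probability $\Gamma_U(a,b)/\Gamma(a,b)$. By (\ref{eq:rankone}), it visits $z$ with probability $\pi_{ab}(z)$.

\section{Proof of Lemma \ref{lem:hub}}

Call $\gamma$ a \emph{routing} of $(a,b)$ if it is either empty or a path of $G$ from $a$ to $b$, if $\P[\gamma=\emptyset]\le1/6$, and if the conditional law of its vertex set given $(a,b)$ is symmetric in $a$ and $b$. Let $\chi$ be the probability that two independent copies of $\gamma$, each with its own pair, share a vertex. Lemma \ref{lem:hub} follows by combining the next two lemmas, both under its hypotheses.

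\begin{lemma}\label{lem:upper}
There is a routing with $\chi\le C\Lambda^2\pi^*\log^2p$.
\end{lemma}

\begin{lemma}\label{lem:cross}
Every routing has $\chi\ge1/(6000\,\omega D^2)$.
\end{lemma}

We will use the following result.

\begin{theorem}[{\cite[Theorem 1.5]{SRS}}]\label{thm:SRS}
Consider a connected graph on $v$ vertices with conductances $c_e>0$, Laplacian $\mathbf L$, and signed incidence vectors $\mathbf b_e$. For all numbers $n_e\ge0$,
\[
\sum_{e,f}n_en_f\,|\mathbf b_e^\top\mathbf L^\dagger\mathbf b_f|\le C\log^2v\sum_e n_e^2/c_e .
\]
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Multiplying $\M$ on both sides by a positive diagonal matrix changes neither the bridges nor the hypotheses. Using $\operatorname{diag}(\Gamma\1)$, we may assume that $\M$ has positive row sums. We also discard the components of the graph $\{c_{xy}>0\}$ that have zero $\nu$-measure.

\emph{Step 1: The current of one bridge.} For a fixed pair $(a,b)$, define
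\[
\phi_{ab}(x)^2=\frac{\Gamma(a,x)\Gamma(x,b)}{\Gamma(a,b)},\qquad
t_{xy}=\frac{\Gamma(a,x)\,c_{xy}\,\Gamma(y,b)}{\Gamma(a,b)},\qquad
\delta_{xy}=\big(\sqrt{t_{xy}}-\sqrt{t_{yx}}\big)^2 ,
\]
with $\phi_{ab}\ge0$. These vanish outside the component of $a$ and $b$. From $\M\Gamma=\I$,
\begin{equation}\label{eq:balance}
M_{xx}\phi_{ab}(x)^2=\1\{x=b\}+\sum_yt_{xy}=\1\{x=a\}+\sum_yt_{yx}.
\end{equation}
Hence $t_{xy}-t_{yx}$ is a unit flow from $a$ to $b$. On their component, put $\psi(x)=\log[\Gamma(x,b)/\Gamma(a,x)]$. Then $\log(t_{xy}/t_{yx})=\psi(y)-\psi(x)$ whenever $c_{xy}>0$. So the flow moves only toward larger $\psi$, and it is acyclic. The inequality $4(\sqrt t-\sqrt{t'})^2\le(t-t')\log(t/t')$ gives
\begin{equation}\label{eq:entropy}
\sum_{\{x,y\}}\delta_{xy}\le\frac14\sum_{\{x,y\}}(t_{xy}-t_{yx})\big(\psi(y)-\psi(x)\big)
=\frac14\log\frac{\Gamma(a,a)\Gamma(b,b)}{\Gamma(a,b)^2}\le\frac\Lambda2 .
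\end{equation}

\emph{Step 2: An averaged network.} Let $\phi(x)=(\E\phi_{ab}(x)^2)^{1/2}>0$ and $\bar\delta_{xy}=\E\delta_{xy}$. By the definition of $\pi^*$,
\begin{equation}\label{eq:phi}
\phi(x)^2\le\pi^*\,\Gamma(x,x).
\end{equation}
Add a ground vertex $o$, and define conductances
\[
\hat c_{xy}=c_{xy}\phi(x)\phi(y),\qquad \hat c_{xo}=\nu(x)+\frac12\sum_y\bar\delta_{xy}.
\]
Let $\hat\M$ be the Laplacian of this network with the row and column of $o$ removed. By Cauchy--Schwarz,
\begin{equation}\label{eq:chat}
\hat c_{xy}\ge c_{xy}\E[\phi_{ab}(x)\phi_{ab}(y)]=\E\sqrt{t_{xy}t_{yx}} .
\end{equation}
Averaging the two identities in (\ref{eq:balance}) and using (\ref{eq:chat}), we get $M_{xx}\phi(x)^2-\sum_{y\ne o}\hat c_{xy}\le\hat c_{xo}$. Therefore
\begin{equation}\label{eq:compare}
\hat\M-\operatorname{diag}(\phi)\,\M\operatorname{diag}(\phi)\quad\text{is a non-negative diagonal matrix.}
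\end{equation}
In particular, $\hat\M$ is a Stieltjes matrix and the network is connected. Write $\hat\Gamma_U$ for the matrices associated with $\hat\M$. By (\ref{eq:entropy}), $\1^\top\hat\M\1=\sum_x\hat c_{xo}\le2\Lambda$.

\emph{Step 3: Bridges usually avoid the vertices of low resistance.} Set
\[
r_0=\frac1{192\Lambda\pi^*},\qquad \cB=\{z:\hat\Gamma(z,z)\le r_0\}.
\]
For a vertex set $Y$, let $h_Y(x)$ be the probability that the killed chain of $\hat\M$ reaches $Y$ from $x$. Start with $Y=\emptyset$, and scan $\cB$ in order of increasing $\phi$. Add the current vertex $z$ to $Y$ if $h_Y(z)\le1/2$.

The function $h_Y$ minimizes $h^\top\hat\M h$ subject to $h=1$ on $Y$, so its energy is at most $2\Lambda$. Adding $z$ changes it by $(1-h_Y(z))\hat\Gamma_Y(\cdot,z)/\hat\Gamma_Y(z,z)$. This change is $\hat\M$-orthogonal to $h_Y$, because $\hat\M h_Y$ is supported on $Y$. So the energy grows by $(1-h_Y(z))^2/\hat\Gamma_Y(z,z)\ge1/(4r_0)$. The final set therefore has $|Y|\le8\Lambda r_0$.

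Suppose $z\in\cB$ was rejected when the current set was $Y'$. By (\ref{eq:compare}) and (F1),
\[
\frac{\hat\Gamma_{Y'}(x,z)}{\hat\Gamma_{Y'}(z,z)}\le\frac{\phi(z)}{\phi(x)}\cdot\frac{\Gamma_{Y'}(x,z)}{\Gamma_{Y'}(z,z)}.
\]
Every $y\in Y'$ has $\phi(y)\le\phi(z)$. Applying (F3) to $\hat\M$ and then to $\M$,
\[
\frac12<\sum_{y\in Y'}\sum_x\hat\Gamma_{Y'}(z,x)\hat c_{xy}
\le\frac{r_0\phi(z)^2}{\Gamma_{Y'}(z,z)}\sum_{y\in Y'}\sum_x\Gamma_{Y'}(z,x)c_{xy}
\le\frac{r_0\phi(z)^2}{\Gamma_{Y'}(z,z)}.
\]
With (\ref{eq:phi}), this shows that the final set $Y$ satisfies $\Gamma_Y(z,z)\le\Gamma(z,z)/2$. By the ratio statement in (F1), $\Gamma_Y(z,b)\le\Gamma(z,b)/2$ for every $b$. The last inequality is trivial for $z\in Y$, so it holds for all $z\in\cB$.

Given that a bridge from $a$ to $b$ first visits $\cB$ at $z$, its remainder is a bridge from $z$ to $b$. This remainder visits $Y$ with probability at least $1/2$. Averaging over the pair,
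\[
\P[\text{the bridge visits }\cB]\le2|Y|\pi^*\le1/12 .
\]
Call $(a,b)$ \emph{good} if $\Gamma_\cB(a,b)\ge\Gamma(a,b)/2$. By Markov's inequality, the pair is good with probability at least $5/6$.

\emph{Step 4: The routing.} For a good pair, define $t'_{xy}$ and $\delta'_{xy}$ as in Step 1, with $\Gamma_\cB$ in place of $\Gamma$. Then $t'_{xy}\le2t_{xy}$. The calculation (\ref{eq:entropy}) gives $\sum\delta'_{xy}\le(2\Lambda+\log4)/4\le\Lambda$.

An acyclic unit flow is a mixture of paths. So there is a random path $\gamma$ from $a$ to $b$ that avoids $\cB$ and uses each edge $xy$ with probability $|t'_{xy}-t'_{yx}|$. (If $a=b$, it is a single vertex.) Exchanging $a$ and $b$ reverses the flow, and we use the reversed paths. For pairs that are not good, set $\gamma=\emptyset$ and $t'=\delta'=0$. This defines a routing.

Let $q_e$ be the unconditional probability that $\gamma$ uses $e=xy$. We have
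\[
|t'_{xy}-t'_{yx}|^2=\delta'_e\big(\sqrt{t'_{xy}}+\sqrt{t'_{yx}}\big)^2\le2\delta'_e\big(\delta_e+4\sqrt{t_{xy}t_{yx}}\big).
\]
By Cauchy--Schwarz and (\ref{eq:chat}), $q_e^2\le8(\E\delta'_e)(\bar\delta_e+\hat c_e)$. Summing over edges with $c_e>0$,
\begin{equation}\label{eq:energy}
\sum_e\frac{q_e^2}{\bar\delta_e+\hat c_e}\le8\Lambda .
\end{equation}

\emph{Step 5: Intersections.} Turn a non-empty $\gamma$ into a walk in the averaged network. Begin with the step $o\to a$. Then follow $\gamma$, replacing each step $x\to y$ by $x\to o\to y$ with probability $\bar\delta_{xy}/(\bar\delta_{xy}+\hat c_{xy})$. This walk visits every vertex of $\gamma$. The expected numbers of uses of the edges satisfy
\[
n_{xy}=\frac{q_{xy}\hat c_{xy}}{\bar\delta_{xy}+\hat c_{xy}},\qquad
n_{xo}\le\nu(x)+\sum_y\frac{q_{xy}\bar\delta_{xy}}{\bar\delta_{xy}+\hat c_{xy}}.
\]
Edges of zero conductance are never used. For the others, Cauchy--Schwarz gives
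\[
\frac{n_{xo}^2}{\hat c_{xo}}\le\nu(x)+2\sum_y\frac{q_{xy}^2\bar\delta_{xy}}{(\bar\delta_{xy}+\hat c_{xy})^2}.
\]
By (\ref{eq:energy}), the sum of $n_e^2/\hat c_e$ over all edges of the network is then at most $1+32\Lambda$.

Let $\hat{\mathbf L}$ be the full Laplacian of the network. Suppose two independent copies of $\gamma$ meet at $z$. Then $z\notin\cB$, so
\[
r_0<\hat\Gamma(z,z)=(\1_z-\1_o)^\top\hat{\mathbf L}^\dagger(\1_z-\1_o).
\]
Write the left factor as a signed sum of incidence vectors along the first walk, and the right factor along the second. This bounds the right side by $\sum_{e,f}X_eX'_f|\mathbf b_e^\top\hat{\mathbf L}^\dagger\mathbf b_f|$, where $X_e$ and $X'_f$ count the uses of edges by the two walks. Taking expectations and applying Theorem \ref{thm:SRS}, we obtain $r_0\chi\le C\Lambda\log^2p$. This is the claim.
\end{proof}

The next proof is a sampling argument of the crossing-lemma type used in \cite{BLR,KLPT}. As in \cite{KL}, each edge of the prospective minor is represented by three paths, so that the branch sets are disjoint.

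\begin{proof}[Proof of Lemma \ref{lem:cross}]
Let $Q(x,y)=\P[b=y\mid a=x]$ on the support of $\nu$. This kernel is reversible, and $Q^t(x,y)\le\omega\nu(y)$ for all $t\ge1$. Run the stationary chain, and route each step independently given the chain. Two non-consecutive steps have joint law at most $\omega$ times the product law. Their paths therefore meet with probability at most $\omega\chi$.

Let $\ell=\lceil8D\omega\rceil+1\le10D\omega$, and draw $v_1,\dots,v_\ell$ independently from $\nu$. Given these, do the following independently for each pair of indices $i<j$. Declare it \emph{active} with probability $Q^3(v_i,v_j)/(\omega\nu(v_j))$. If it is active, draw a three-step chain from $v_i$ conditioned to end at $v_j$, and route its steps. This gives an end path at $i$, a middle path, and an end path at $j$. The joint laws are as follows.
\begin{itemize}
\item One pair is active with probability $1/\omega$. Given this, its chain is stationary.
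\item Two pairs with a common index are both active with probability $1/\omega^2$. Given this, they form a stationary six-step chain, by reversibility.
\item Two disjoint pairs are independent.
\end{itemize}
So the expected number of active pairs with three non-empty paths is at least $\binom\ell2/(2\omega)\ge2D\ell$.

Say that two of the paths \emph{conflict} if they meet, unless they are consecutive paths of one pair or are end paths at the same index. One pair has one possible conflict, two pairs with a common index have eight between them, and two disjoint pairs have nine. Since $\ell\ge\omega$, the expected number of conflicts is at most
\[
\frac{\ell^2}{2}\cdot\frac{\omega\chi}{\omega}+\frac{\ell^3}{2}\cdot\frac{8\omega\chi}{\omega^2}+\frac{\ell^4}{8}\cdot\frac{9\chi}{\omega^2}\le\frac{6\ell^4\chi}{\omega^2}.
\]

Keep the active pairs with three non-empty paths, and delete one pair for each conflict among them. For each index $i$ in a surviving pair, let $T_i$ be the union of the surviving end paths at $i$. Each $T_i$ is connected, since these paths contain $v_i$, and the sets $T_i$ are pairwise disjoint. The middle path of a surviving pair $ij$ meets $T_i$ and $T_j$, and it meets no other such set and no other surviving middle path. Hence the surviving pairs form a simple minor of $G$ on at most $\ell$ vertices.

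By (\ref{eq:D}), at most $D\ell$ pairs survive. Taking expectations gives $2D\ell-6\ell^4\chi/\omega^2\le D\ell$. Thus $\chi\ge D\omega^2/(6\ell^3)\ge1/(6000\,\omega D^2)$.
\end{proof}

\section{Proofs of Lemma \ref{lem:screen} and Theorem \ref{thm:basis}}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
All entries of every $\Gamma_U$ lie in $[0,1]$. So (\ref{eq:rankone}) gives
\begin{equation}\label{eq:triangle}
\Gamma_U(u,z)\Gamma_U(z,v)\le\Gamma_U(u,v)\qquad\text{for all }u,z,v.
\end{equation}
This is the triangle inequality for $d_j$. Monotonicity in $j$ follows from (F1).

Put $P=D^2\Lambda^2\log^2p$. We claim that for $U=\operatorname{Screen}(W)$, the graph $H_U$ has maximum degree at most $C\Lambda P$. The lemma follows from this claim, because $V_j\subseteq W_j$ and $\Gamma_j\le\Gamma_{W_{j+1}}$ entrywise. We may assume that $|W|\ge4$, so that $q:=\lfloor|W|/4\rfloor\ge|W|/8$.

Consider a greedy step at which $H_U$ has $g\ge1$ edges. Repeatedly delete vertices of degree less than $g/(2|W|)$. At least $g/2$ edges remain. Let $(a,b)$ be a uniformly random oriented edge among them. This pair satisfies the hypotheses of Lemma \ref{lem:hub} for the submatrix of $\M$ on $V\setminus U$, with $\omega=8|W|^2/g$. So there is a vertex $z$ with
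\[
\sum_{ab\in E(H_U)}\pi_{ab}(z)\ge\frac{cg^2}{|W|^2P},
\]
where $\pi_{ab}$ is computed from $\Gamma_U$.

Adding $z$ to $U$ multiplies $\Gamma_U(a,b)$ by $1-\pi_{ab}(z)$. If the edge $ab$ survives, its term in $\cE$ falls by $-\log(1-\pi_{ab}(z))\ge\pi_{ab}(z)$. Otherwise its whole term, which is at least $1$, is removed. No new edges appear. The greedy step therefore lowers $\cE$ by at least $cg^2/(|W|^2P)$.

At all times $0\le\cE\le2\Lambda g$, and $g$ never increases. So for any $g_0\ge1$, at most $C\Lambda P|W|^2/g_0$ steps begin with $g\in[g_0,2g_0)$. Let $g_*$ be the number of edges after all $q$ steps. If $g_*\ge1$, summing over $g_0=g_*,2g_*,4g_*,\dots$ gives $q\le2C\Lambda P|W|^2/g_*$. In all cases, then, $g_*\le16C\Lambda P|W|$. After the $q$ vertices of largest degree are added to $U$, every degree is at most $2g_*/q\le256C\Lambda P$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basis}]
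Since $\M_1\succeq\I$, Lemma \ref{lem:screen} applies.

\emph{Step 1: The local spaces are small.} If $u$ has $j$-label $x$, then comparison with the candidate $u$ itself gives $d_j(u,x)\le\xi_{j,x}\le\rho$. Suppose $I$ lies inside a $j$-cell whose $j$-label is $x$. Every $z\in V_j$ with $\1_If_{i,z}\ne0$ then has $d_j(z,x)\le\rho+\Lambda_0=\Lambda/2$. By Lemma \ref{lem:screen}, there are at most $N(\Lambda)$ such $z$. Hence
\[
\dim\cK_I\le r:=1+mJN(\Lambda),\qquad\dim\cW_I\le2r.
\]

Let $A$ be a $j$-cell, and let $g$ be a linear combination of the vectors $\1_Af_{i,z}$ with $z\in V_j$. If $I\subseteq A$, then $\1_Ig\in\cK_I$, so $g\perp\cW_I$. If $I\cap A=\emptyset$, then also $g\perp\cW_I$. Since $A$ is an interval, at most two intervals at each depth of $T$ fall in neither case. The internal nodes of $T$ occupy at most $J$ depths. So $g$ has at most $4Jr$ non-zero coefficients outside $\cK_V$.

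\emph{Step 2: A ball meets few cells.} Let $B_j(v)=\{u:d_j(u,v)\le\Lambda_0\}$. For now, ignore the redrawing. If $x$ is the $j$-label of some $u\in B_j(v)$, the triangle inequality gives
\[
\xi_{j,x}-d_j(v,x)\ge\max_{y\ne x}\{\xi_{j,y}-d_j(v,y)\}-2\Lambda_0 ,
\]
and $d_j(v,x)<\infty$. Condition on the variables $\xi_{j,y}$ with $y\ne x$, and use $\P[\xi_{j,x}\ge t-2\Lambda_0]\le e^{1/J}\P[\xi_{j,x}\ge t]$. The displayed event has probability at most $e^{1/J}$ times the probability that $x$ is the $j$-label of $v$. Summing over $x$, the expected number of $j$-labels on $B_j(v)$ is at most $e^{1/J}$.

Now $B_j(v)\subseteq B_{j'}(v)$ for $j'\ge j$. So the number of $j$-cells meeting $B_j(v)$ is at most the product, over $j'\ge j$, of the number of $j'$-labels on $B_{j'}(v)$. These factors are independent, so the product has mean at most $e$. A draw is accepted with probability at least $1/2$, by a union bound. For the accepted draw, the mean is therefore at most $2e$.

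\emph{Step 3: Approximating one column.} Applying (\ref{eq:rankone}) along the vertex order of Section \ref{sec:levels} gives
\[
\Gamma^{(i)}(u,v)=\sum_z\Gamma^{(i)}_{\prec z}(u,z)\,h_{i,z}(v),\qquad
h_{i,z}(v)=\frac{\Gamma^{(i)}_{\prec z}(v,z)}{\Gamma^{(i)}_{\prec z}(z,z)}.
\]
By (F3), $0\le h_{i,z}\le1$. By (F1) and (F2), the term for $z\in V_j$ is then at most $\min\{\Gamma_j(u,z),\Gamma_j(u,v)\}$. Let $A_j(v)$ be the union of the $j$-cells that meet $B_j(v)$, and set
\[
g_{i,v}=\sum_{j=0}^{J-1}\1_{A_j(v)}\sum_{z\in V_j}h_{i,z}(v)f_{i,z}.
\]
A term is omitted from $g_{i,v}(u)$ only if $d_j(u,z)>\Lambda_0$ or $d_j(u,v)>\Lambda_0$. Each omitted term is at most $e^{-\Lambda_0}$, so
\begin{equation}\label{eq:column}
\|g_{i,v}-\Gamma^{(i)}(\cdot,v)\|_2\le p^{3/2}e^{-\Lambda_0}.
\end{equation}

\emph{Step 4: Partial fractions.} Let $\bb=(\bD/\mu)^m\bt$. For even $k$, it has at most $s$ non-zero entries. For odd $k$, it is supported on the endpoints of at most $s$ edges. So
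\[
\|\bb\|_0\le2s,\qquad\|\bb\|_1\le\sqrt p\,(2m^2\kappa/\eps)^m\|\bt\|_2.
\]
Let $\bar\theta$ be the mean entry of $\bt$, and put $\bt'=\bar\theta\1+\M_1^{-1}\cdots\M_m^{-1}\bb$. Every positive eigenvalue $x$ of $\bD/\mu$ is at least $2m^2/\eps$, and so $0\le1-\prod_{i=1}^m\frac{x}{x+i}\le\eps/2$. Hence $\|\bt'-\bt\|_2\le(\eps/2)\|\bt\|_2$.

We have $\prod_{i=1}^m(x+i)^{-1}=\sum_{i=1}^ma_i(x+i)^{-1}$, where $|a_i|=1/((i-1)!\,(m-i)!)\le1$. Define
\[
\tilde\bt=\bar\theta\1+\sum_{i=1}^ma_i\sum_v\beta_v\,g_{i,v}.
\]
By (\ref{eq:column}) and the choice of $\Lambda_0$, $\|\tilde\bt-\bt'\|_2\le mp^{3/2}e^{-\Lambda_0}\|\bb\|_1\le(\eps/2)\|\bt\|_2$. This proves the approximation bound.

Since $\1\in\cK_V$, Steps 1 and 2 give
\[
\E\|\bPsi^\top\tilde\bt\|_0\le r+2s\cdot J\cdot2e\cdot4Jr\le Cs\,mJ^3N(\Lambda).
\]
Finally, $\Lambda\le Cm\log(mp\kappa/\eps)\log^2p$. Substituting this into $N(\Lambda)$ yields (\ref{eq:K}).
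\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The following lemma uses the enlarged sparsity level of \cite{JTK}, with an argument arranged as in \cite{XFN}.

\begin{lemma}\label{lem:iht}
Suppose RSC, RSS, and PGB hold for an orthogonal matrix $\bPsi$. Suppose $\|\bPsi^\top\tilde\bt\|_0\le\bar s$ and $S\ge4(L/\alpha)^2\bar s$. Then (\ref{eq:pgd}) with $\eta=1/L$ satisfies
\[
\|\bt_\tau-\bt^*\|_2\le e^{-\alpha\tau/(2L)}\|\bt^*\|_2+\frac{3\Phi}\alpha+\frac{5L}\alpha\|\tilde\bt-\bt^*\|_2 .
\]
\end{lemma}

\begin{proof}
Work in the coordinates of $\bPsi$, and let $\bu=\bt_{t-1}-\nabla\cL(\bt_{t-1})/L$. Let $I_t$ be the set of coordinates kept at step $t$, with $I_0=\emptyset$. Let $\bar I$ be the support of $\tilde\bt$. Put $I=I_t\cup\bar I$ and $I'=I\cup I_{t-1}$, so that $|I'|\le3S$.

Let $q=|\bar I\setminus I_t|$. If $q=0$, then $\bu_I=\bt_t$. Otherwise $I_t\setminus\bar I$ has at least $S-\bar s+q$ elements, and at each of them $\bu$ is at least as large in magnitude as anywhere on $\bar I\setminus I_t$. Since $q/(S-\bar s+q)\le\bar s/S$, in both cases
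\[
\|\bu_I-\bt_t\|_2^2\le\frac{\bar s}{S}\|\bu_I-\tilde\bt\|_2^2.
\]
It follows that $\|\bt_t-\tilde\bt\|_2\le(1+\frac\alpha{2L})\|\bu_{I'}-\tilde\bt\|_2$.

A convex function that exceeds its linearizations by at most $\frac{L'}2\|\cdot\|_2^2$ has an $L'$-Lipschitz gradient \cite[Theorem 2.1.5]{Nes}. Apply this to $\frac12\|\bt\|_2^2-\cL(\bt)/L$ on $\R^{I'}$, with $L'=1-\alpha/L$. Apply it also to $\cL$ on the span of $\R^{I'}$ and $\bt^*$, with $L'=L$. These give
\begin{align*}
\|\bu_{I'}-\tilde\bt\|_2&\le\Big(1-\frac\alpha L\Big)\|\bt_{t-1}-\tilde\bt\|_2+\frac1L\|(\nabla\cL(\tilde\bt))_{I'}\|_2,\\
\|(\nabla\cL(\tilde\bt))_{I'}\|_2&\le\Phi+L\|\tilde\bt-\bt^*\|_2 .
\end{align*}
Therefore
\[
\|\bt_t-\tilde\bt\|_2\le\Big(1-\frac\alpha{2L}\Big)\|\bt_{t-1}-\tilde\bt\|_2+\frac3{2L}\big(\Phi+L\|\tilde\bt-\bt^*\|_2\big).
\]
Iterating from $\bt_0=0$ and using the triangle inequality proves the lemma.
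\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:basis} to $\bt^*$. By Markov's inequality, each basis admits an approximant with at most $\bar s=4Ks^*$ non-zero coefficients with probability at least $3/4$. By Hoeffding's inequality, more than half of the bases do so with probability at least $1-e^{-R/8}$. On this event, Lemma \ref{lem:iht} places more than half of the final iterates within
\[
\zeta=\frac{3\Phi}\alpha+\Big(e^{-\alpha\tau/(2L)}+\frac{5L}\alpha\eps\Big)\|\bt^*\|_2
\]
of $\bt^*$. The selected radius is then at most $2\zeta$, and the selected ball contains one of these iterates. So $\|\widehat\bt-\bt^*\|_2\le3\zeta$.
\end{proof}

\section{Proofs for the examples}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Condition on the bases. It suffices to consider at most $Rp^{3S}$ subspaces, each of dimension at most $3S+1$. By \cite[Theorem 5.39]{Ver}, an $n\times d$ matrix with independent isotropic subgaussian rows has all singular values within $C\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-ct^2}$. Here $C$ and $c$ depend only on the subgaussian norm. Apply this to $\X\bS^{-1/2}$ on the image of each subspace under $\bS^{1/2}$, and take a union bound. For $n\ge CS\log p$, with probability at least $1-p^{-2}$,
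\[
\tfrac12\bu^\top\bS\bu\le\tfrac1n\|\X\bu\|_2^2\le\tfrac32\bu^\top\bS\bu
\]
on every admissible subspace. Thus RSC and RSS hold with $\alpha=\lambda_p/2$ and $L=3\lambda_1/2$.

Fix such a design. For a unit vector $\bu$ in an admissible subspace, $\langle\bu,\nabla\cL(\bt^*)\rangle=-\frac1n\sum_ie_i\x_i^\top\bu$ has subgaussian norm at most $C\sigma\sqrt{\lambda_1/n}$. Take a $\frac12$-net of size at most $5^{3S+1}$ in the unit sphere of each subspace. A union bound gives PGB with $\Phi=C\sigma\sqrt{\lambda_1S\log p/n}$, with probability at least $1-p^{-2}$.

Now apply Theorem \ref{thm:main}, noting that $e^{-R/8}\le p^{-2}$ and $3p^{-2}\le1/p$. The choices of $\eps$ and $\tau$ make its second term at most $C\Phi/\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:direct}]
Given $\bPsi$, the oracle inequality \cite[Theorem 1]{DJ} bounds the risk by
\[
(2\log p+1)\Big(\sigma^2+\sum_i\min\{(\bPsi^\top\bt^*)_i^2,\sigma^2\}\Big).
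\]
For any $\tilde\bt$, the sum is at most $\|\tilde\bt-\bt^*\|_2^2+\sigma^2\|\bPsi^\top\tilde\bt\|_0$. Take $\tilde\bt$ to be the approximant of $\bt$ from Theorem \ref{thm:basis}, and average over the draw.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chol}]
Use the order of Section \ref{sec:levels} for $\M=\bS^{-1}$ and $\Lambda=4\log(1/\eps)$. By (\ref{eq:rankone}), the Cholesky factor is $F_{uz}=\Gamma_{\prec z}(u,z)/\Gamma_{\prec z}(z,z)^{1/2}\ge0$. For $z\in V_j$, both parts of (F1) give
\[
F_{uz}^2\le\Gamma_j(u,z)\cdot\frac{\Gamma(u,z)}{\Gamma(z,z)}\le\Gamma_j(u,z).
\]
If $z,z'\in V_j$ and $F_{uz},F_{uz'}\ge\eps$, then (\ref{eq:triangle}) gives $d_j(z,z')\le\Lambda$. By Lemma \ref{lem:screen}, row $u$ has at most $JN(\Lambda)$ entries of size $\ge\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
As in \cite{KKMR}, we precondition by a Cholesky factor. The vectors $\F^{-1}\x_i$ are standard Gaussian, and the regression parameter for this design is $\bt^*=\F^\top\bb^*$. The rows of $\F$ have unit norm, so $\|\bt^*\|_2\le B$. Deleting the entries of $\F$ below $\eps$ gives a vector $\tilde\bt$ with at most $K's^*$ non-zero entries and $\|\tilde\bt-\bt^*\|_2\le\eps\sqrt pB\le\sigma/\sqrt n$.

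Run (\ref{eq:pgd}) with $\bPsi=\I$, $\eta=2/3$, $S=\lceil36K's^*\rceil$, and $\tau=\lceil6\log(1/\eps)\rceil$. The proof of Corollary \ref{cor:linear} verifies the conditions of Lemma \ref{lem:iht} with $\alpha=1/2$ and $L=3/2$. Hence $\|\bt_\tau-\bt^*\|_2^2\le C\sigma^2S\log p/n$. For $\widehat\bb=\F^{-\top}\bt_\tau$, the left side equals $(\widehat\bb-\bb^*)^\top\bS(\widehat\bb-\bb^*)$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Let $\mathbf A$ be the $d\times2d$ matrix formed by the identity followed by a Hadamard matrix scaled to have unit columns. Let $\mathbf G=\mathbf A^\top\mathbf A$ and $\ell=1024d^3$. All entries of $\mathbf A$ and $\mathbf G$ lie in $[-1,1]$.

The graph has \emph{sources} $(j,\varsigma)$ and \emph{sensors} $(i,t,\varsigma)$, where $j\le2d$, $i\le d$, $t\le\ell$, and $\varsigma=\pm1$. Its edges and weights are
\[
w\big((i,t,\varsigma),(j,\varsigma')\big)=2+\varsigma\varsigma'A_{ij},\qquad
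w\big((j,\varsigma),(j',\varsigma')\big)=\frac{\ell}{4d}\big(2-\varsigma\varsigma'G_{jj'}\big)\quad(j\ne j').
\]
The $4d$ sources cover all edges. Every minor also has a vertex cover of size at most $4d$, so (\ref{eq:D}) holds with $D=4d$. We have $p\le Cd^4$, and the weights lie in $[1,Cd^2]$, so $\kappa\le Cd^{14}$.

Let $\sqrt{2\ell}\,\bt^j$ equal $\varsigma A_{ij}$ at the sensor $(i,t,\varsigma)$, equal $4d\varsigma$ at the source $(j,\varsigma)$, and vanish at the other sources. A sensor has weighted degree $8d$, and the weighted sum of its neighbors' values is $8d\varsigma A_{ij}$. At a source $(j',\varsigma')$ with $j'\ne j$, the sensors contribute $2\ell\varsigma'G_{jj'}$ to this sum and the sources contribute $-2\ell\varsigma'G_{jj'}$. So $\bD\bt^j$ vanishes except at $(j,\pm1)$.

Let $\bu_j$ be the restriction of $\bt^j$ to the sensors. Then $\langle\bu_j,\bu_{j'}\rangle=G_{jj'}$ and $\|\bt^j-\bu_j\|_2=1/(8\sqrt d)$. Hence $\|\tilde\bt^j-\bu_j\|_2\le1/(4\sqrt d)$. Let $\tilde\bu_j$ be the projection of $\bu_j$ onto the columns of $\bPsi$ used by $\tilde\bt^j$. It is at least as close to $\bu_j$ as $\tilde\bt^j$ is. For $j\le d<j'$ we have $|G_{jj'}|=1/\sqrt d$, and so $|\langle\tilde\bu_j,\tilde\bu_{j'}\rangle|\ge1/(2\sqrt d)$.

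For a column $\psi$ of $\bPsi$, let $a_\psi$ and $b_\psi$ count the indices $j\le d$ and $j>d$, respectively, for which $\tilde\bt^j$ uses $\psi$. Each half of the family $(\bu_j)$ is orthonormal. By Cauchy--Schwarz and Bessel's inequality,
\[
\frac{d^{3/2}}2\le\sum_\psi\Big(\sum_{j\le d}|\langle\psi,\tilde\bu_j\rangle|\Big)\Big(\sum_{j>d}|\langle\psi,\tilde\bu_j\rangle|\Big)
\le\sum_\psi\sqrt{a_\psi b_\psi}\le\frac12\sum_{j=1}^{2d}\|\bPsi^\top\tilde\bt^j\|_0 .
\]
Dividing by $d$ completes the proof.
\end{proof}

\end{document}
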